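# Differentially Private Federated Learning under Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

User-level differential privacy (DP) limits how well federated learning can find a stationary point. For $N$ agents and $d$ parameters, Cheng et al. (2022) bound a weighted squared gradient norm by $\tilde O(\sqrt d/(N\epsilon))$. Later work gives $\tilde O((\sqrt d/(N\epsilon))^{4/3})$, or $\tilde O(\sqrt{\operatorname{tr}H}/(N\epsilon))$ when a matrix $H$ dominates the Hessian. We improve both bounds without knowing $H$, which may depend on the private data.

Our first protocol is efficient and replaces $\operatorname{tr}H$ by a truncated trace. If the eigenvalues of $H$ decay as $j^{-\kappa}$, $\kappa>1$, and each agent's curvature has bounded effective rank, its rate is $\tilde O((N\epsilon)^{-4\kappa/(3\kappa+1)})$ in every dimension. Our second protocol takes exponential time and attains $\tilde O((N\epsilon)^{-2\kappa/(\kappa+2)})$ with pure DP. Up to logarithms, the first is optimal over losses of a given truncated trace, and the second is optimal under pure DP.

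## 1. Introduction

Federated learning (FL) trains one model on data held by many agents. User-level DP [2] hides the whole contribution of any one agent, usually by clipping updates and perturbing their sum. The perturbation has $d$ coordinates, so the standard guarantees deteriorate as models grow.

Cheng et al. [1] regularize and sparsify updates before clipping. Their Theorem 2 and Corollary 1 give the rate $\tilde O(\sqrt d/(N\epsilon))$ for the squared gradient norm, weighted by a clipping factor. Two improvements are now known. Variance reduction raises the exponent to $4/3$ but keeps $d$ [3, 4, 5]. Independent noise allows $d$ to be replaced by the trace of a Hessian bound $H$, but keeps the exponent $1$ [7].

These gains do not combine automatically. Variance reduction reuses noise across rounds, so the iterates become correlated with it. The usual analysis then pays for the full norm of the noise. Discarding flat directions would avoid this, but the server does not know them.

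We show that the server need not know them. Table 1 gives the results for power-law spectra.

| Method | Exponent $c$ | Remarks |
|---|---|---|
| [1, 3, 4, 5, 6] | none | bounds grow with $d$ |
| DP-GD, DPZero [7] | $1$ | |
| **Algorithm 1** | $4\kappa/(3\kappa+1)$ | efficient, $r=O(1)$ in Assumption 3 |
| **Algorithm 2** | $2\kappa/(\kappa+2)$ | pure DP, exponential time |
| Best possible, $\delta=0$ | $2\kappa/(\kappa+2)$ | Theorem 4 |
| Best possible, small $\delta>0$ | at most $2\kappa/(\kappa+1)$ | Theorem 4 |

*Table 1. Dimension-free rates $\tilde O((N\epsilon)^{-c})$ for the squared gradient norm when $\lambda_j(H)\le j^{-\kappa}$, $\kappa>1$.*

Our contributions are as follows.

- We give a dimension-free analysis of correlated privacy noise for nonconvex losses. It recovers both known bounds up to a logarithm and improves them polynomially when the spectrum decays.
- We give a pure-DP protocol whose exponent exceeds $4/3$ for $\kappa>4$. It needs no smoothness of individual agents.
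- We show, by standard lower-bound methods, in which classes these guarantees are optimal.

We do not improve the exponent $4/3$ for $H=LI$, the case with no spectral decay.

## 2. Related Work

The exponent $4/3$ is due to Tran and Cutkosky [3] and Arora et al. [4]. DIFF2 [5] obtains it in distributed learning. On bounded domains, Lowy, Ullman and Wright [6] reach squared norm $\tilde O(d^{4/3}/(N\epsilon)^2)$ in exponential time. Our first protocol uses the SPIDER estimator [15], as in [4, 5], with the individual privacy filter of Feldman and Zrnic [14]. Its novelty lies in the analysis.

Dimension-free guarantees are known for generalized linear models [4, 8] and for convex losses with decaying gradients or curvature [9, 10]. The closest result is that of Zhang et al. [7], whose condition on the average loss is our Assumption 2. Private coordinate descent [11] exploits curvature that is supplied to it. Correlated noise has been analyzed for smooth losses in terms of its Euclidean norm [12], and for linear regression in terms of an effective dimension [13]. Our second protocol combines the exponential mechanism [17] with random embeddings, which were used in [16] for functions of few variables and in [4] for private generalized linear models.

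## 3. Preliminary

### 3.1 Federated Learning

Agent $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. Starting from a public point $w^1$, we seek a small gradient of $f=\frac1N\sum_i f_i$. Agents evaluate their local gradients exactly. We write $\|x\|_A^2=x^\top Ax$.

### 3.2 Differential Privacy

An algorithm is $(\epsilon,\delta)$-DP if the probability of any event on one input is at most $\delta$ plus $e^\epsilon$ times its probability on an adjacent input. Throughout, $\epsilon\le1$. When $\delta>0$, we assume $\ell:=\ln(1/\delta)\ge1$.

### 3.3 Differential Privacy for Federated Learning

Two inputs are adjacent if one is obtained from the other by deleting all data of one agent, whose loss becomes zero. The number $N$ is public. An aggregator reveals only the stated outputs. For Algorithm 1 these are noisy sums. If only $P$ agents can be online at once, each sum can be collected in $\lceil N/P\rceil$ cohorts before it is revealed.

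## 4. Methodology

Consider the step $w\leftarrow w-\eta(g+e)$, where $g=\nabla f(w)$ and $e$ is privacy noise. If $H$ dominates the Hessian, the loss changes by at most

$$-\eta\|g\|^2-\eta\langle g,e\rangle+\tfrac{\eta^2}{2}\|g+e\|_H^2. \tag{1}$$

The last term sees the noise only through $H$. The middle term has mean zero for fresh noise, but not for reused noise. Bounding it by $\eta\|g\|\|e\|$ introduces $\sqrt d$.

Our observation is that the gradient can adapt substantially to reused noise only through the few directions of high curvature. A union bound over positions in these directions controls the adaptation. The directions appear only in the proof.

### 4.1 Differenced Updates with a Total Budget

Agents send a gradient once per epoch and gradient differences otherwise. Clipping a difference at $L\|w^t-w^{t-1}\|$ would reintroduce $d$, because the step contains $d$-dimensional noise. Each agent instead limits the total squared norm of its messages.

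**Algorithm 1.** The inputs are a step size $\eta$, epoch length $m$, epoch count $E$, budget $B$ and noise scale $\sigma$. For $t=1,\dots,T=mE$:

1. In the first round of an epoch, agent $i$ sets $u_i^t=\nabla f_i(w^t)$. Otherwise it sets $u_i^t=\sqrt m\,(\nabla f_i(w^t)-\nabla f_i(w^{t-1}))$.
2. It sends $\tilde u_i^t=u_i^t$ if $\sum_{k\le t}\|u_i^k\|^2\le B$, and $\tilde u_i^t=0$ otherwise.
3. The server receives $y^t=\frac1N\sum_i\tilde u_i^t+z^t$, where $z^t\sim\mathcal N(0,\sigma^2I)$.
4. It sets $v^t=y^t$ in the first round of an epoch and $v^t=v^{t-1}+y^t/\sqrt m$ otherwise. Then $w^{t+1}=w^t-\eta v^t$.

### 4.2 Selection in a Random Subspace

Under fast decay, a small random subspace already contains a nearly stationary point. We score candidates by their full gradient, so the embedding does not increase sensitivity.

**Algorithm 2.** The inputs are a target $a$, an integer $s$ and the constants $G,L,\Delta$ of Section 5.2.

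1. Draw $\Phi\in\mathbb R^{d\times s}$ with independent $\mathcal N(0,1/s)$ entries.
2. Fix an $(a/L)$-net $\mathcal C$ of the ball of radius $\Delta/a$ in $\mathbb R^s$, of size at most $(3L\Delta/a^2)^s$.
3. For $c\in\mathcal C$, let $S(c)$ be the norm of the average of the gradients $\nabla f_i(w^1+\Phi c)$, each clipped to norm $G$.
4. Sample $c$ with probability proportional to $e^{-N\epsilon S(c)/(2G)}$, and return $\hat w=w^1+\Phi c$.

## 5. Theoretical Results

All proofs are in the appendix.

### 5.1 Privacy Analysis

**Theorem 1 (Privacy).** If $\sigma\ge2\sqrt{B\ell}/(N\epsilon)$, the whole transcript of Algorithm 1 is $(\epsilon,\delta)$-DP. Algorithm 2 is $(\epsilon,0)$-DP. Neither statement requires the assumptions below.

### 5.2 Convergence Analysis

**Assumption 1 (Gradient and gap).** For all $i$ and $w$, $\|\nabla f_i(w)\|\le G$. Also $f(w^1)-\inf f\le\Delta$.

**Assumption 2 (Global curvature).** There is a matrix $0\preceq H\preceq LI$ such that, for all $x,y,z$,
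$$|\langle\nabla f(x)-\nabla f(y),z\rangle|\le\|x-y\|_H\|z\|_H.$$
For twice differentiable $f$, this says $-H\preceq\nabla^2f\preceq H$.

**Assumption 3 (Local curvature).** Each agent has a matrix $M_i$ with $\|M_i\|\le L$, $\|M_i\|_F^2\le rL^2$ and
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\|M_i(x-y)\|.$$

Nobody needs to know $H$ or $M_i$. The smoothness assumption of [1] is the case $H=M_i=LI$, $r=d$. Let $\lambda_j$ be the eigenvalues of $H$, and define
$$D_\mu=\max\Big\{1,\ \sum_j\min(1,\lambda_j/\mu)\Big\},\qquad 0<\mu\le L.$$
Thus $\mu D_\mu$ is the trace with eigenvalues truncated at $\mu$, or $\mu$ if that is larger. If every $f_i$ satisfies Assumption 2 with the same $H$, we may take $M_i=(LH)^{1/2}$, and then $r\le D_\mu$.

**Theorem 2 (Convergence of Algorithm 1).** Let Assumptions 1–3 hold. Fix $\mu\in(0,L]$, $\theta\in(0,G]$, $D\ge D_\mu$ and $\Lambda\ge\ln(3GL/(\mu\theta))$, and put $\chi=\max(1,r/D)$. Choose
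$$\eta=\frac1{4L},\quad m=\Big\lceil\frac L\mu\Big\rceil,\quad \sigma^2\le\frac{\theta^2}{10\Lambda D},\quad B\ge EG^2+mL\Delta+\tfrac{13}4\chi mT\theta^2 .$$
If $m=1$, then $B\ge EG^2$ suffices. With probability at least $1-T(N+3)e^{-\Lambda}$,
$$\frac1T\sum_{t=1}^T\|\nabla f(w^t)\|^2\le\underbrace{\frac{8L\Delta}T}_{\text{optimization}}+\underbrace{25\theta^2}_{\text{privacy}}.$$

The left side carries no clipping weights, and $d$ does not appear. Calibrating the noise gives our main result.

**Corollary 1 (Privacy and utility).** Let Assumptions 1–3 hold. Let $0<a\le\min(G,\sqrt{L\Delta})$, $\mu\in[a^2/\Delta,L]$ and $D\ge D_\mu$. Suppose that $\mu=L$ or $\mu\ge La\sqrt\chi/G$. Put $\Lambda=\ln(16N^5(1+L\Delta/G^2))$ and assume
$$N\epsilon\ \ge\ \frac{38\,G\sqrt{\Lambda\ell\,\Delta\,\mu D}}{a^2}. \tag{2}$$
Take $\eta,m$ as above, $E=\lceil\mu\Delta/a^2\rceil$, $B=18EG^2$ and $\sigma=2\sqrt{B\ell}/(N\epsilon)$. Then Algorithm 1 is $(\epsilon,\delta)$-DP, uses $T\le4L\Delta/a^2$ rounds, and satisfies
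$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|^2\le34a^2 .$$

Only the two numbers $a$ and $\mu$ need tuning. To compare with earlier bounds, set $G=L=\Delta=1$ and ignore logarithms.

- **Known rates.** The choice $\mu=a$, $D=d$ gives $N\epsilon\approx\sqrt d/a^{3/2}$, as in [3, 4, 5]. The choice $\mu=1$ gives $N\epsilon\approx\sqrt{\max(1,\operatorname{tr}H)}/a^2$, as in [7].
- **Dimension-free improvement.** If $\lambda_j\le j^{-\kappa}$ with $\kappa>1$, then $D_\mu=O_\kappa(\mu^{-1/\kappa})$. For $r=O(1)$, take $\mu=a$ to obtain $a^2\approx(N\epsilon)^{-4\kappa/(3\kappa+1)}$. The same rate holds whenever all agents share $H$.
- **Agents that are only smooth.** For the same spectrum, let $r=d$ and $a^{-1/\kappa}\le d\le a^{-2}$. Taking $\mu=(a^2d)^{\kappa/(2\kappa-1)}$ gives $N\epsilon\approx a^{-2}(a^2d)^{(\kappa-1)/(4\kappa-2)}$. This beats both known bounds inside that range. For $\kappa=2$ and $d=1/a$, it is $a^{-11/6}$, while both known bounds are $a^{-2}$.

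**Theorem 3 (Convergence of Algorithm 2).** Let Assumptions 1 and 2 hold, and let $0<a\le\min(G,\sqrt{L\Delta})$. Take an integer $s\ge32\big(D_{a^2/\Delta}+\ln(2G^2/a^2)\big)$. If
$$N\epsilon\ge\frac{4Gs}{a}\ln\frac{3L\Delta}{a^2},$$
then $\mathbb E\|\nabla f(\hat w)\|^2\le83a^2$.

For $\lambda_j\le j^{-\kappa}$, this gives $a^2\approx(N\epsilon)^{-2\kappa/(\kappa+2)}$. For exponentially decaying eigenvalues, it gives $a^2\approx(N\epsilon)^{-2}$ with quasi-polynomially many gradient evaluations.

### 5.3 Lower Bounds

The next theorem adapts the fingerprinting and packing arguments of [4, 18, 19, 20].

**Theorem 4 (Lower bounds).** Let $a\le G/4$, $\lambda=a^2/\Delta\le L$ and $s\le d$. Suppose an algorithm achieves $\mathbb E\|\nabla f(\hat w)\|^2\le a^2/36$ on all convex instances satisfying Assumptions 1–3 with $H=M_i=\lambda\operatorname{diag}(I_s,0)$.

1. If it is $(\epsilon,\delta)$-DP, $0<\delta\le\min(N^{-2},e^{-16})$ and $s\ge25\ell$, then $N\epsilon\ge G\sqrt{s\ell}/(320a)$.
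2. If it is $(\epsilon,0)$-DP and $s\ge18$, then $N\epsilon\ge Gs/(32a)$.

Take $\mu=\max(La/G,a^2/\Delta)$, $D\ge1$ and $s=\lfloor D\mu/\lambda\rfloor$. These instances have $D_\mu\le D$ and $r\le D$, and part 1 matches (2). So, in the stated range, Corollary 1 is optimal over this class among all private algorithms, up to constants and $\sqrt\Lambda$.

With $G=L=\Delta=1$ and $s=\lfloor a^{-2/\kappa}\rfloor$, the instances satisfy $\lambda_j\le j^{-\kappa}$. This gives the last two rows of Table 1.

## 6. Conclusion

Spectral decay improves the privacy–utility exponent of federated learning even when the curvature is private and unknown. The resulting bounds are nearly optimal for truncated-trace classes and, under pure DP, for power-law spectra. A gap remains for power-law spectra under approximate DP. Our analysis also uses one matrix $H$ for all points, and it does not use amplification by agent sampling.

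## References

[1] A. Cheng, P. Wang, X. S. Zhang, J. Cheng. Differentially private federated learning with local regularization and sparsification. CVPR 2022.

[2] H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR 2018.

[3] H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS 2022.

[4] R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[5] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML 2023.

[6] A. Lowy, J. Ullman, S. J. Wright. How to make the gradients small privately. ICML 2024.

[7] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, N. He. DPZero: Private fine-tuning of language models without backpropagation. ICML 2024.

[8] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS 2021.

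[9] X. Li et al. When does differentially private learning not suffer in high dimensions? NeurIPS 2022.

[10] Y.-A. Ma, T. V. Marinov, T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv, 2022.

[11] P. Mangold, A. Bellet, J. Salmon, M. Tommasi. Differentially private coordinate descent for composite empirical risk minimization. ICML 2022.

[12] A. Koloskova et al. Gradient descent with linearly correlated noise. NeurIPS 2023.

[13] C. A. Choquette-Choo et al. Correlated noise provably beats independent noise for differentially private learning. ICLR 2024.

[14] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[15] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER. NeurIPS 2018.

[16] Z. Wang et al. Bayesian optimization in high dimensions via random embeddings. IJCAI 2013.

[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

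[18] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

[19] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA 2017.

[20] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[21] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[22] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

## Appendix

Given $\mu\le L$, let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $\mu$. Put $\Pi'=I-\Pi$ and $W=\Pi+H\Pi'/\mu$. Then $\operatorname{rank}\Pi\le\operatorname{tr}W\le D_\mu$, and
$$W\preceq I,\qquad H\preceq LW,\qquad \|\Pi z\|\le\|z\|_W,\qquad \|\Pi'z\|_H\le\sqrt\mu\,\|z\|_W. \tag{3}$$
Integrating Assumption 2 along a segment gives
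$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2, \tag{4}$$
which also proves (1).

### A. Proof of Theorem 1

Fix adjacent inputs that differ in agent $i$. Given the past transcript, all messages are determined. The conditional means of $y^t$ under the two inputs differ by $h_t=\pm\tilde u_i^t/N$. Along every transcript,
$$\sum_t\frac{\|h_t\|^2}{2\sigma^2}\le\rho:=\frac{\epsilon^2}{8\ell}.$$
Under the first input, the log-likelihood ratio is
$$\mathcal L=\sum_t\Big(\frac{\langle h_t,z^t\rangle}{\sigma^2}+\frac{\|h_t\|^2}{2\sigma^2}\Big).$$
Since $h_t$ is predictable, the Gaussian exponential martingale gives $\mathbb Ee^{\tau\mathcal L}\le e^{\tau(\tau+1)\rho}$ for $\tau\ge0$. Hence $\Pr[\mathcal L>\epsilon]\le e^{-(\epsilon-\rho)^2/(4\rho)}\le\delta$, which implies $(\epsilon,\delta)$-DP.

In Algorithm 2, $\Phi$ is independent of the data and each score has sensitivity $G/N$. The weights and their sum each change by a factor of at most $e^{\epsilon/2}$. ∎

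### B. Proofs of Theorem 2 and Corollary 1

We first study the run with $B=\infty$, driven by the same noise. Write $g^t=\nabla f(w^t)$ and $e^t=v^t-g^t$. If $t_0$ is the first round of the epoch containing $t$, the differences telescope:
$$e^t=z^{t_0}+m^{-1/2}\sum_{t_0<k\le t}z^k.$$
Thus $e^t$ is an isotropic Gaussian with coordinate variance at most $2\sigma^2$, independent of $w^{t_0}$. Note also that $m\eta\le1/(2\mu)$.

**Step 1: a good event.** Let $\mathcal U$ be a $(\theta/L)$-net of the ball of radius $G/\mu$ in the range of $\Pi$, with
$$|\mathcal U|\le\big(3GL/(\mu\theta)\big)^D\le e^{D\Lambda}.$$
For $u\in\mathcal U$, let $q_u=\Pi'\nabla f(w^{t_0}+u)$. We claim that, with probability at least $1-T(N+3)e^{-\Lambda}$, for all $t$, $i$ and $u$,
$$\|e^t\|_W\le\theta,\qquad \|M_ie^t\|^2\le\chi L^2\theta^2,\qquad |\langle q_u,e^t\rangle|\le\theta\|q_u\|. \tag{5}$$

For a standard Gaussian $Z$ and $0\preceq A\preceq I$, Lemma 1 of [21] implies
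$$\Pr[Z^\top AZ>2\operatorname{tr}A+3\Lambda]\le e^{-\Lambda}.$$
Apply this to $A=W$ and $A=M_i^\top M_i/L^2$. Their traces are at most $D$ and $\chi D$, and $D,\Lambda\ge1$. Since $10\sigma^2\Lambda D\le\theta^2$, the first two bounds in (5) follow.

Conditionally on $w^{t_0}$, the vectors $q_u$ are fixed. So the third bound fails in a given round with probability at most $2e^{D\Lambda}e^{-\theta^2/(4\sigma^2)}\le2e^{-\Lambda}$. A union bound proves the claim. Assume (5) from now on.

**Step 2: correlation with the noise.** Let $\bar g$ be the average of $\|g^k\|$ over the epoch containing $t$. We show that
$$|\langle g^t,e^t\rangle|\le2\theta\|g^t\|+\theta\bar g+3\theta^2. \tag{6}$$

By (3) and (5), $\|\Pi(w^t-w^{t_0})\|\le m\eta(G+\theta)\le G/\mu$. Choose $u\in\mathcal U$ within $\theta/L$ of this projection, and put $x=w^{t_0}+u$. Splitting $w^t-x$ with $\Pi$ and $\Pi'$ gives
$$\|w^t-x\|_H\le\frac\theta{\sqrt L}+\eta\sum_{t_0\le k<t}\big(\|\Pi'g^k\|_H+\|\Pi'e^k\|_H\big)\le\frac\theta{\sqrt L}+\frac{\bar g+\theta}{2\sqrt\mu}.$$
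Therefore $h:=\sqrt\mu\,\|w^t-x\|_H\le(\bar g+3\theta)/2$.

By Assumption 2 and (3), every $z$ satisfies
$$|\langle\Pi'g^t-q_u,z\rangle|=|\langle g^t-\nabla f(x),\Pi'z\rangle|\le h\|z\|_W.$$
In particular, $\|q_u\|\le\|g^t\|+h$ and $|\langle\Pi'g^t-q_u,e^t\rangle|\le h\theta$. Decompose $g^t=\Pi g^t+q_u+(\Pi'g^t-q_u)$ and apply (5):
$$|\langle g^t,e^t\rangle|\le\theta\|g^t\|+\theta(\|g^t\|+h)+h\theta.$$
This proves (6).

**Step 3: descent.** Let $X=\sum_t\|g^t\|^2$. Summing (6) over all rounds gives
$$\sum_t|\langle g^t,e^t\rangle|\le3\theta\sum_t\|g^t\|+3T\theta^2\le\tfrac14X+12T\theta^2.$$
By (3) and (5), the last term of (1) is at most $\frac\eta4(\|g^t\|^2+\theta^2)$. Summing (1), we obtain $\frac12X\le\Delta/\eta+\frac{49}4T\theta^2$. Hence
$$X\le8L\Delta+25T\theta^2.$$

**Step 4: the budget is never exceeded.** The first rounds of the epochs use at most $EG^2$ of an agent's budget. If $m=1$, there are no other rounds. Otherwise, each difference message satisfies
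$$\|u_i^{t+1}\|^2\le m\eta^2\|M_i(g^t+e^t)\|^2\le\tfrac m8\big(\|g^t\|^2+\chi\theta^2\big).$$
By Step 3, these sum to at most $mL\Delta+\frac{13}4\chi mT\theta^2$. So on the good event no message is suppressed. By induction, the actual run coincides with the run just analyzed. This proves Theorem 2. ∎

**Proof of Corollary 1.** Privacy follows from Theorem 1. We check the conditions of Theorem 2 with $\theta=a$.

We have $E\le2\mu\Delta/a^2$ and $L\Delta/a^2\le T\le4L\Delta/a^2$. By (2),
$$\sigma^2=\frac{72EG^2\ell}{(N\epsilon)^2}\le\frac{a^2}{10\Lambda D}.$$
Condition (2) also gives $a\ge G/N$. Since $\mu\ge La/G$, it follows that $3GL/(\mu a)\le3N^2\le e^\Lambda$.

If $m>1$, then $\chi m^2a^2\le4G^2$. The required budget is then at most $EG^2+\frac{17}4\chi Em^2a^2\le18EG^2$.

Theorem 2 now bounds the average squared gradient by $33a^2$, except with probability at most
$$16NL\Delta a^{-2}e^{-\Lambda}\le\frac{G^2}{a^2N^4}\le\frac{a^2}{G^2}.$$
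On the exceptional event, the average is at most $G^2$. ∎

### C. Proof of Theorem 3

Take $\mu=a^2/\Delta$ in (3). We use two inequalities of Gordon [22] for a standard Gaussian matrix $Z$ with $k$ rows and $s$ columns. For any $A$, $\mathbb E\|AZ\|\le\sqrt s\,\|A\|+\|A\|_F$. For $k\le s$, the expected least singular value of $Z$ is at least $\sqrt s-\sqrt k$.

Both quantities are 1-Lipschitz in $Z$ when $\|A\|\le1$. Since $s\ge32D_\mu$, Gaussian concentration shows that, except with probability $2e^{-s/32}\le a^2/G^2$,
$$\|W^{1/2}\Phi\|\le\tfrac32,\qquad \|\Phi^\top\Pi z\|\ge\tfrac12\|\Pi z\|\quad\text{for all }z. \tag{7}$$

Assume (7). Let $c^*$ minimize the coercive function $f(w^1+\Phi c)+a\|c\|$. Put $w^*=w^1+\Phi c^*$ and $g=\nabla f(w^*)$. Comparison with $c=0$ gives $\|c^*\|\le\Delta/a$ and $f(w^*)\le f(w^1)$. First-order optimality gives $\|\Phi^\top g\|\le a$.

Applying (4) along the line through $w^*$ in direction $z$ yields $|\langle g,z\rangle|\le\sqrt{2\Delta}\,\|z\|_H$. With (3) and (7), this gives
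$$\|\Pi'g\|\le\sqrt2\,a,\qquad\|\Phi^\top\Pi'g\|\le\tfrac32\sqrt2\,a.$$
Hence $\|\Pi g\|\le2\|\Phi^\top\Pi g\|\le(2+3\sqrt2)a$, and $\|g\|\le6.5a$.

By Assumption 2, (3) and (7), the map $c\mapsto\nabla f(w^1+\Phi c)$ is $\frac32L$-Lipschitz. Some point of $\mathcal C$ therefore has score at most $8a$.

Clipping is inactive under Assumption 1. The probability of selecting a score above $9a$ is at most
$$|\mathcal C|\,e^{-N\epsilon a/(2G)}\le e^{-s}\le a^2/G^2.$$
Each of the two failure events contributes at most $a^2$ to the expected squared gradient, giving $83a^2$. ∎

### D. Proof of Theorem 4

Take $w^1=0$ and let all losses depend on the first $s$ coordinates. Let $\psi$ be the convex Huber function whose gradient is the projection of $\lambda w$ onto the ball of radius $G/2$ in these coordinates.

Choose rows $x_1,\dots,x_n\in\{\pm1\}^s$ and an integer $k$ with $2aN/G\le nk\le N$. Assign each row to $k$ agents, with loss
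$$\psi(w)-\frac{aN}{nk\sqrt s}\langle x_i,w\rangle.$$
All remaining agents have loss $\psi$. With $\bar x$ the mean row,
$$\nabla f=\nabla\psi-a\bar x/\sqrt s.$$
Every local gradient has norm at most $G$ and is $\lambda$-Lipschitz in these coordinates. The gap is at most $a^2/(2\lambda)\le\Delta$. So the instance belongs to the stated class.

**Part 1.** Suppose the claimed bound fails. Choose
$$n=\min\Big\{N,\Big\lfloor\tfrac15\sqrt{s/\ell}\Big\rfloor\Big\},\qquad k=\min\Big\{\Big\lfloor\frac Nn\Big\rfloor,\Big\lfloor\frac\ell{8\epsilon}\Big\rfloor\Big\}.$$
Then $nk\ge\min\{N/2,\sqrt{s\ell}/(160\epsilon)\}\ge2aN/G$, as required.

Draw $p$ uniformly from $[-1,1]^s$. Given $p$, draw independent signs $x_{ij}$ with mean $p_j$. Let $q$ be $\sqrt s\,\nabla\psi(\hat w)/a$, truncated coordinatewise to $[-1,1]$. The accuracy hypothesis gives $\mathbb E\|q-\bar x\|_1\le s/6$.

Put $Y_i=\langle q,x_i-p\rangle$. Differentiating the likelihood gives
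$$\mathbb E\Big[q_j\sum_i(x_{ij}-p_j)\,\Big|\,p\Big]=(1-p_j^2)\,\partial_{p_j}\mathbb E[q_j\mid p].$$
Integrating by parts in $p_j$,
$$\sum_i\mathbb EY_i=2\mathbb E\langle p,q\rangle\ge\tfrac23s-2\mathbb E\|q-\bar x\|_1\ge s/3. \tag{8}$$

Replacing row $i$ by an independent copy takes $2k$ adjacent steps, and $2k\epsilon\le\ell/4$. After this replacement, the output is independent of $x_i$ given $p$. Group privacy and Hoeffding's inequality give
$$\Pr[Y_i>t]\le e^{\ell/4-t^2/(2s)}+2k\delta^{3/4}.$$
Since $Y_i\le2s$ and $\ell\ge16$, integration yields
$$\mathbb EY_i\le\sqrt{s\ell/2}+\sqrt{\pi s/2}+4sk\delta^{3/4}\le1.03\sqrt{s\ell}+4sk\delta^{3/4}.$$
Finally, $nk\delta^{3/4}\le\delta^{1/4}\le e^{-4}$. Thus $\sum_i\mathbb EY_i\le0.28s$, contradicting (8).

**Part 2.** Take $n=1$ and $k=\lceil2aN/G\rceil$. By the Gilbert–Varshamov bound, there are at least $e^{s/8}$ sign vectors with pairwise Euclidean distance at least $\sqrt s$. For these vectors $x$, the events
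$$\|\nabla\psi(\hat w)-ax/\sqrt s\|<a/2$$
are disjoint. By Markov's inequality, each has probability at least $8/9$ on its own instance.

Deleting the data of the $k$ special agents produces the same input for every $x$. On that input, each event has probability at least $\frac89e^{-k\epsilon}$. Hence $k\epsilon\ge s/8-0.12$. Using $k\le2aN/G+1$, $\epsilon\le1$ and $s\ge18$, we obtain $N\epsilon\ge Gs/(32a)$. ∎
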